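# Phased Elimination with Look-Ahead for Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the linear contextual bandit problem with $K$ arms, $d$-dimensional contexts and an oblivious adversary. The adaptively phased algorithm AP-UCB inspects the contexts of a phase before pulling any arm in it, and guarantees regret $O(d^{\alpha}\sqrt{T\log T\log (KT)})$ with $\frac12\le\alpha\le1$. A learner who sees no future contexts must pay $\Omega(\sqrt{dT\log T})$ even with two arms (Li et al., 2019). We show that look-ahead breaks this barrier, and we determine by how much. If the next $t/s$ rounds of contexts are visible at time $t$, our algorithm attains regret

$$O\Big(\sqrt{dT\,\min\{sK,\ sd,\ \log T\}\,\log(K\log T)}\Big)$$

with high probability and without knowing $T$. For bounded $K$ and $s$, this is $O(\sqrt{dT\log\log T})$. We prove a lower bound that matches within $O(\sqrt{\log\log T})$ for every $s$, provided $K$ is at most polynomial in $d\ge5$ and $T\ge d^4$.

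## 1 Introduction

In a linear contextual bandit, a learner repeatedly picks one of $K$ arms, each described by a context vector in $\mathbb R^d$. The mean reward of an arm is the inner product of its context with an unknown parameter, and only the reward of the chosen arm is observed. Performance is measured by the regret, the mean reward lost over $T$ rounds relative to the best arm of each round.

Optimistic algorithms such as OFUL (Abbasi-Yadkori et al., 2011) have regret $O(d\sqrt T\log T)$. When the contexts are fixed in advance, Auer (2002) and Chu et al. (2011) replace $d$ by $\sqrt d$, up to logarithmic factors, by splitting the data into layers with independent errors. Li et al. (2019) sharpen the bound to $\sqrt{dT\log T\log K}\cdot\mathrm{poly}(\log\log(KT))$. They also prove a lower bound of $\Omega(\sqrt{dT\log(T/d)\log K})$ for $K\le2^{d/2}$ and large $T$.

The starting point of this paper is the AP-UCB algorithm of Anonymous (n.d.). Their Theorem 4.1 bounds its regret by $O(\sqrt{dT\log(KT)(M_1+M_2)})$, where $M_1=O(\log T)$ and $M_2=O(d\log T)$ count two kinds of phases. The resulting guarantee is $O(\sqrt{dT\log T\log(KT)})$ if $M_2=0$, and $O(d\sqrt{T\log T\log(KT)})$ in general.

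AP-UCB uses information that the earlier algorithms do not. Lines 5–10 of its pseudocode (their Algorithm 2) read the contexts of a whole tentative phase before the first arm of that phase is settled, and the length of the phase is not bounded in advance. The lower bound of Li et al. (2019) does not cover such learners, so it leaves open what regret they can achieve.

We answer this question up to an iterated logarithm when $K$ is polynomial in $d$. With a preview of $t/s$ rounds at time $t$, the factor $\log T$ in the optimal rate is replaced by $\min\{sK,sd,\log T\}$.

### 1.1 Related works

The first part of our algorithm uses the layers of Auer (2002) and Chu et al. (2011). Varying the confidence levels and charging failures in expectation is an idea of Li et al. (2019). The determinant rule for rare updates is due to Abbasi-Yadkori et al. (2011). Ruan et al. (2021) apply it to layers and reach the minimax regret, up to logarithmic factors, with $O(d\log d\log T)$ policy switches. For i.i.d. contexts, which we do not assume, $O(\log\log T)$ updates suffice (Ruan et al., 2021; Yu & Oh, 2026).

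The second part is a batched form of exponential weights over policies (Auer et al., 2002; Beygelzimer et al., 2011), with the linear reward estimate and optimistic correction of Bartlett et al. (2008). Jin (2026) uses a similar weighting scheme, over different experts, for adaptively chosen contexts. Contextual bandits with contexts known in advance were considered by Syrgkanis et al. (2016) for computational purposes. Running exponential weights on all linear policies for a known sequence gives regret $O(\sqrt{dKT\log(KT)})$, which retains the factor $\log T$.

Our lower bound has the learner discover the parameter one digit at a time, as in Li et al. (2019). It also uses the hidden-arm argument of Auer et al. (2002) and a standard product of independent tasks.

### 1.2 Contributions

- We give an algorithm, LA-PE, with regret $O(\sqrt{dT\min\{sK,sd,\log T\}\log(K\log T)})$ for all $T$ simultaneously (Theorem 4.1). This never exceeds the $\alpha=\frac12$ guarantee of AP-UCB. It is of smaller order than $\sqrt{dT\log T\log K}$ whenever $s\min\{K,d\}=o(\log T/\log\log T)$.
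- We prove that the factor $\min\{sK,sd,\log T\}$ is necessary (Theorem 5.1).
- Without look-ahead, LA-PE runs in polynomial time, uses $O(d\log T)$ phases, and has regret $O(\sqrt{dT\log T\log(K\log T)})$.

The gain from look-ahead has two costs: a polylogarithmic factor in the number of phases, and computation exponential in $d$.

## 2 Problem formulation

In round $t=1,2,\ldots$, each arm $i\in[K]$, where $K\ge2$, has a context $b_i(t)\in\mathbb R^d$ and a reward $r_i(t)$. The learner pulls $a(t)$ and sees $r_{a(t)}(t)$.

**A1. Linear reward.** *$r_i(t)=b_i(t)^T\mu+\eta_i(t)$, with $\mu\in\mathbb R^d$ unknown.*

**A2. Bounded norms.** *All contexts and $\mu$ lie in the Euclidean unit ball.*

**A3. Sub-Gaussian error.** *The vectors $(\eta_i(t))_{i\in[K]}$ are independent across rounds, and $\mathbb E e^{\lambda\eta_i(t)}\le e^{\lambda^2R^2/2}$ for all $\lambda\in\mathbb R$.*

**A4. Oblivious adversary.** *The infinite sequence of contexts is fixed before play. It may depend on $\mu$ and on the algorithm.*

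**A5. Look-ahead.** *For a known $s\in\{1,2,\ldots\}\cup\{\infty\}$, the contexts of all rounds $\tau\le t+t/s$ are available when $a(t)$ is chosen.*

A1–A4 are the assumptions of Anonymous (n.d.), with the independence required by their Lemma 3.1 made explicit. The case $s=\infty$ is the usual protocol. AP-UCB may read further ahead than even $s=1$ permits.

The gap of arm $i$ is $\Delta_i(t)=\max_{i'}b_{i'}(t)^T\mu-b_i(t)^T\mu\in[0,2]$, and the regret is $R(T)=\sum_{t\le T}\Delta_{a(t)}(t)$. We write

$$D=\min\{K,d\},\qquad \sigma=1+R,\qquad L=\lfloor\log_2T\rfloor+1,\qquad \|x\|_B=\sqrt{x^TBx}.$$

The letters $C,c$ and the symbols $\gtrsim,\asymp$ refer to universal positive constants.

## 3 Proposed method

Two standard methods each lose a factor $\log T$, for different reasons.

(B1) Eliminating arms down to accuracy $w$ costs about $d\log T/w$. The logarithm is the growth of a log-determinant.

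(B2) Exponential weights needs about $(K/\nu)^{O(d)}$ policies to contain one that is optimal on all but a fraction $\nu$ of the rounds. With gaps of order one, $\nu$ must be polynomially small in $T$.

We stop (B1) at an accuracy up to $O(\log T)$ times coarser than the target, where it is cheap. The surviving gaps are then so small that (B2) can afford $\nu$ of order $1/\log T$. Look-ahead is used only to construct the policies.

Epoch $k\ge1$ consists of the rounds $2^{k-1}\le t<2^k$. For $\delta\in(0,1)$, set

$$n_k=2^{k-1},\quad m_k=\min\{sD,k\},\quad \delta_k=\frac{\delta}{8k^2},\quad \iota_k=\log\frac{Kk}{\delta_k},\quad \varepsilon_k=\sigma\sqrt{\frac{d\,m_k\iota_k}{n_k}}.\tag{1}$$

Note that $\iota_k\ge\log16$. Within an epoch we write $n,m,\iota,\varepsilon$, and we aim for regret $O(n\varepsilon)$. If $\varepsilon>1/4$, any choice of arms achieves this, so Sections 3.1–3.3 assume $\varepsilon\le1/4$.

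### 3.1 Parameter estimation

Layer $j\ge0$ owns a list $\mathcal D_j$ of context-reward pairs, which is kept across epochs, and the matrix $V_j=I_d+\sum_{(b,r)\in\mathcal D_j}bb^T$. It acts on stored values $(B_j,\hat\mu_j)$. To *refresh* the layer is to set

$$B_j\leftarrow V_j,\qquad \hat\mu_j\leftarrow V_j^{-1}\sum_{(b,r)\in\mathcal D_j}b\,r.$$

The accuracies and confidence multipliers of the current epoch are

$$g_j=(3/2)^j,\qquad w_0=\min\Big\{\frac12,\frac{2k\varepsilon}{m}\Big\},\qquad w_j=w_0e^{g_j-1},\qquad \alpha_j=\sigma\sqrt{2\iota+4g_j}.$$

Let $J$ be the least $j\ge0$ with $w_j\ge1/2$. In each round the set of arms passes through layers $J-1,\ldots,0$. A layer that cannot estimate some remaining arm accurately pulls that arm and keeps the observation. Otherwise it discards the arms that look bad (see Algorithm 1). A round that passes all layers is called *free*, and $S(t)$ denotes its surviving arms. The layers never use data from free rounds.

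**Lemma 3.1.** *There are random variables $X_t\ge0$, indexed by the rounds of the epoch, with $\mathbb E\sum_tX_t\le C\delta_kn\varepsilon$ and the following properties.*

*(a) If $t$ is free and $X_t=0$, then $S(t)$ contains every optimal arm, and all its arms have gap at most $4w_0$.*

*(b) If $t$ is free and $X_t>0$, then all arms of $S(t)$ have gap at most $X_t$.*

*(c) The rounds that are not free have total regret at most $Cn\varepsilon+\sum_tX_t$.*

If $m=k$, then $w_0=2\varepsilon$, and any arm of $S(t)$ is good enough. The next subsection treats the case $m=sD<k$.

### 3.2 Choosing among the surviving arms

Put

$$\nu=\frac{\varepsilon}{w_0}\in\Big[\frac1{2k},\frac12\Big],\qquad \gamma=\frac{\varepsilon}{\sigma^2D},\qquad h=\Big\lfloor\frac1{4\gamma w_0}\Big\rfloor\ge1.$$

Cut the epoch into at most $s$ consecutive *segments* of at most $\lceil n/s\rceil$ rounds. By A5, all contexts of a segment are visible in its first round. A *policy* on a segment $I$ is a map $I\to[K]$.

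**Lemma 3.2.** *From the contexts of $I$ one can construct a set $\Pi$ of policies with $\log|\Pi|\le3d\iota$ such that, whatever $\mu$ is, some $\pi^*\in\Pi$ selects an optimal arm in all but at most $\nu|I|$ rounds of $I$.*

In a free round, let $\pi[t]=\pi(t)$ if $\pi(t)\in S(t)$, and let $\pi[t]=\min S(t)$ otherwise. Group the free rounds of $I$ into consecutive *batches* of $h$ rounds, the last possibly shorter. During a batch we use the distribution

$$P(\pi)\propto\exp\Big(\gamma\sum_\tau\tilde r_{\pi[\tau]}(\tau)\Big),$$

where $\tau$ ranges over the earlier batches of $I$ and the scores $\tilde r$ are defined below.

Let $p_t(i)=P(\{\pi:\pi[t]=i\})$, and let $\xi_t$ be an optimal design on the contexts of $S(t)$ (Lemma A.1.2). The arm $a(t)$ is drawn from

$$q_t=(1-\nu)p_t+\nu\xi_t.\tag{2}$$

Let $Q_t=\sum_iq_t(i)b_i(t)b_i(t)^T$, with pseudoinverse $Q_t^+$. For $i\in S(t)$, define

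$$v_i(t)=b_i(t)^TQ_t^+b_i(t),\qquad \tilde r_i(t)=b_i(t)^TQ_t^+b_{a(t)}(t)\,r_{a(t)}(t)+2\sigma^2\gamma\,v_i(t).$$

**Lemma 3.3.** *For each segment $I$ there is a random variable $Y_I\ge0$, with $\mathbb P(Y_I>u)\le3e^{-u}$ for all $u\ge0$, such that the free rounds of $I$ have total regret at most*

$$\frac{9Y_I+12d\iota}{\gamma}+88\,\varepsilon|I|+5\sum_{t\in I}X_t.$$

### 3.3 Phase-switching condition

Layer $j$ is refreshed when $\det V_j>e^{g_j/4}\det B_j$. Coarser layers contribute less regret and can afford to wait longer, which makes the numbers of refreshes summable over $j$.

A *phase* ends at a refresh, or at the end of a batch, segment or epoch. Rewards are needed only at the ends of phases.

### 3.4 Algorithm

**Algorithm 1** LA-PE (look-ahead phased elimination)

```
1:  Input: R, δ, s
2:  Set: D_j = {}, V_j = B_j = I_d, μ̂_j = 0 for all j ≥ 0
3:  for each epoch k = 1, 2, ... and each round t of epoch k do
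4:      if ε > 1/4 then pull arm 1 and go to the next round
5:      S ← [K]
6:      for j = J-1, ..., 0 do
7:          if α_j ||b_i(t)||_{B_j^{-1}} > w_j for some i in S then
8:              Pull the smallest such i, add (b_i(t), r_i(t)) to D_j, update V_j
9:              if det V_j > exp(g_j/4) det B_j then refresh layer j
10:             Go to the next round
11:         end if
12:         S ← {i in S : b_i(t)^T μ̂_j ≥ max_{i' in S} b_{i'}(t)^T μ̂_j - 2 w_j}
13:     end for
14:     S(t) ← S
15:     if m = k then pull min S(t), else pull an arm drawn from q_t in (2)
16: end for
```

## 4 Regret analysis

**Theorem 4.1. Regret of LA-PE.** *Under A1–A5, for any $\delta\in(0,1)$, with probability at least $1-\delta$ the following holds for all $T\ge1$:*

$$R(T)\le C(1+R)\sqrt{dT\,\min\{sK,\ sd,\ L\}\,\log\frac{8KL^3}{\delta}},\qquad L=\lfloor\log_2T\rfloor+1.$$

*The same bound holds for $\mathbb E R(T)$.*

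*A sketch of proof.* By Lemma 3.1, the rounds claimed by the layers cost $O(n\varepsilon)$ in each epoch. By Lemma 3.3, the free rounds cost $O(sd\iota/\gamma+n\varepsilon)$, and (1) gives $sd\iota/\gamma=n\varepsilon$. The quantities $n_k\varepsilon_k$ grow geometrically, so the last epoch dominates. □

For bounded $K$ and $s=1$, the bound is $O(\sqrt{dT\log\log T})$ on every context sequence. The bound for AP-UCB is of order at least $\sqrt{dT\log T}$ however few phases it uses.

**Lemma 4.2.** *If $sD\ge L$, and in particular if $s=\infty$, the first $T$ rounds of LA-PE meet at most $L+12d\log(1+T/d)$ phases. Otherwise there are at most $17dL^2\iota_L/D$ additional phases.*

Complete proofs are in the Appendix.

## 5 Lower bound

**Theorem 5.1.** *Let $d\ge5$, $K\ge2$, $T\ge d^4$ and $s\in\{1,2,\ldots\}\cup\{\infty\}$. Put*

$$m=\min\{sK,sd,L\},\qquad \kappa=\max\Big\{1,\ \min\Big\{\frac{\log K}{\log m},\frac{dL}{m^2}\Big\}\Big\}.$$

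*For every algorithm obeying A5, even one that knows $T$, some instance satisfying A1–A4 with standard normal errors has*

$$\mathbb E R(T)\ge c\sqrt{dT\,m\,\kappa}.$$

*The bound for $s=1$ remains valid if the entire context sequence is revealed in advance.*

**Corollary 5.2.** *In the setting of Theorem 5.1, suppose $K\le d^{\rho}$ with $\rho\ge1$. Then the worst-case expected regret of LA-PE with $R=1$ and $\delta=1/2$ is within a factor $C\sqrt{\rho\log\log T}$ of the minimax regret, for every $s$.*

*Proof.* The squared ratio of the two bounds is at most $C(\log K+\log L)/\kappa$. If $\kappa\ge\log K/\log m$, then $\log K\le\kappa\log L$. Otherwise $\kappa\ge dL/m^2\ge d/L$, so

$$\log K\le\rho\log d\le\rho(d/L+\log L)\le\rho(\kappa+\log L).$$

In both cases the squared ratio is at most $C\rho\log L$. □

For fixed $d\ge5$, $s=1$ and $\log T\le K\le T$, the two theorems agree up to constants depending on $d$. The minimax regret is then $\Theta(\sqrt{T\log K})$.

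## 6 Concluding remarks

A preview of $t/s$ rounds replaces $\log T$ by $\min\{sK,sd,\log T\}$ in the regret, up to an iterated logarithm. It helps when there are few arms or few dimensions, while a preview of only $t/\log T$ rounds leaves the factor $\log T$ in place.

We do not know whether the remaining $\sqrt{\log\log T}$ is needed, and our bounds can be further apart when $K$ is superpolynomial in $d$. It is also open whether the improved rate is attainable in polynomial time or with $O(d\log T)$ phases.

## Broader Impact

The results are mathematical and involve no data or experiments. We foresee no direct societal effects.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *Advances in Neural Information Processing Systems*, 2011.

Anonymous. Adaptively phased algorithm for linear contextual bandits. Manuscript under review, n.d.

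P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

P. L. Bartlett, V. Dani, T. P. Hayes, S. M. Kakade, A. Rakhlin, and A. Tewari. High-probability regret bounds for bandit online linear optimization. In *Conference on Learning Theory*, 2008.

A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *International Conference on Artificial Intelligence and Statistics*, 2011.

W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. In *International Conference on Artificial Intelligence and Statistics*, 2011.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69:217–232, 1995.

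T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *Conference on Learning Theory*, 2019.

Y. Ruan, J. Yang, and Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. In *ACM Symposium on Theory of Computing*, 2021.

V. Syrgkanis, A. Krishnamurthy, and R. E. Schapire. Efficient algorithms for adversarial contextual learning. In *International Conference on Machine Learning*, 2016.

S. Yu and M. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984, 2026.

## A Appendix

### A.1 Proofs

#### A.1.1 Preliminaries

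**Lemma A.1.1.** (Haussler, 1995) *Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on a finite probability space, with VC dimension at most $d$. If any two distinct members disagree with probability greater than $\zeta\in(0,1]$, then $|\mathcal F|\le e(d+1)(2e/\zeta)^d$.*

**Lemma A.1.2.** (Kiefer & Wolfowitz, 1960) *Let finitely many vectors $b_i$ span a subspace $U$. There is a probability vector $\xi$ such that $Q=\sum_i\xi(i)b_ib_i^T$ has range $U$ and $b_i^TQ^+b_i\le\dim U$ for all $i$.*

**A coupling.** We give each layer its own independent copy of the array of errors, and the free rounds one further copy. A pull reads its error from the copy belonging to whichever part of the algorithm made it. That part and the arm are determined before the errors of the round are used, so by A3 the law of the process is unchanged.

#### A.1.2 Proof of Lemma 3.1

*Confidence bounds.* Let $\mathcal G_j$ be generated by the error copies of all layers $j'>j$. These layers are consulted before layer $j$ and change only through their own pulls. By induction on $t$, their states are $\mathcal G_j$-measurable. So are the event that round $t$ reaches layer $j$ and the set of arms with which it arrives.

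Lines 7–9 decide on pulls and refreshes without reference to $\hat\mu_j$. Hence the rounds and arms recorded in $\mathcal D_j$, the refresh times, and $B_j$ are $\mathcal G_j$-measurable as well.

For a fixed round and a fixed vector $b$,

$$b^T(\hat\mu_j-\mu)=-b^TB_j^{-1}\mu+\sum_\tau b^TB_j^{-1}b_{a(\tau)}(\tau)\,\eta_{a(\tau)}(\tau),$$

where $\tau$ ranges over the data present at the last refresh. The first term is at most $\|b\|_{B_j^{-1}}$ in absolute value. Given $\mathcal G_j$, the errors in the sum are independent, and their coefficients are constants whose squares add up to at most $\|b\|^2_{B_j^{-1}}$. Since $\alpha_j\ge1+R\sqrt{2\iota+4g_j}$,

$$\mathbb P\Big(|b^T(\hat\mu_j-\mu)|>\alpha_j\|b\|_{B_j^{-1}}\ \Big|\ \mathcal G_j\Big)\le2e^{-\iota-2g_j}.\tag{3}$$

Say that layer $j$ *errs* in round $t$ if it executes line 12 and some arm $i$ of its input has $|b_i(t)^T(\hat\mu_j-\mu)|>w_j$. By (3) and the test in line 7, this has probability at most $2Ke^{-\iota-2g_j}=2\delta_ke^{-2g_j}/k$. Define

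$$X_t=\sum_{j<J}4w_{j+1}\mathbf 1\{\text{layer } j\text{ errs in round }t\}.$$

As $w_{j+1}\le2k\varepsilon e^{3g_j/2}$, we obtain $\mathbb EX_t\le16\delta_k\varepsilon\sum_je^{-g_j/2}\le C\delta_k\varepsilon$.

*Gaps.* Initially all gaps are at most $2\le4w_J$. Suppose layer $j$ receives all optimal arms and executes line 12 without erring. Then it keeps all optimal arms, and every arm it keeps has gap at most $4w_j$. This proves (a). It also shows that a pull by layer $j$ costs at most $4w_{j+1}$ when $X_t=0$.

If $X_t>0$, let $j$ be the largest layer that errs. All arms of its input have gap at most $4w_{j+1}\le X_t$. This proves (b), and it bounds the regret of the round by $X_t$ whether or not the round is free.

*Number of pulls.* At the start of each round, $B_j\preceq V_j$ and $\det V_j\le e^{g_j/4}\det B_j$. The eigenvalues of $B_j^{-1/2}V_jB_j^{-1/2}$ are therefore at least one and have product at most $e^{g_j/4}$, so $V_j\preceq e^{g_j/4}B_j$. A context $b$ pulled by layer $j$ thus satisfies

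$$e^{-g_j/4}w_j^2/\alpha_j^2\le\|b\|^2_{V_j^{-1}}\le1.$$

The pull raises $\log\det V_j$ by $\log(1+\|b\|^2_{V_j^{-1}})\ge\frac12\|b\|^2_{V_j^{-1}}$. Throughout the epoch, $0\le\log\det V_j\le dk$. So layer $j$ makes at most $2dk\,e^{g_j/4}\alpha_j^2/w_j^2$ pulls in the epoch.

We have $\alpha_j^2\le4\sigma^2\iota g_j$ and $w_{j+1}/w_j^2=e^{1-g_j/2}/w_0$. The pulls made by layers in rounds with $X_t=0$ therefore cost at most

$$\frac{32e\,\sigma^2dk\iota}{w_0}\sum_{j\ge0}g_je^{-g_j/4}\le\frac{C\sigma^2dk\iota}{w_0}.$$

If $J=0$, there are no such pulls. If $J\ge1$, then $w_0=2k\varepsilon/m$, and (1) gives $\sigma^2dk\iota/w_0=n\varepsilon/2$. This proves (c). □

#### A.1.3 Proof of Lemma 3.2

Give $I\times[K]^2$ the uniform distribution. For $\theta\in\mathbb R^d$, let

$$\phi_\theta(t,i,i')=\mathbf 1\{(b_i(t)-b_{i'}(t))^T\theta>0\}.$$

These are indicators of homogeneous halfspaces, so their VC dimension is at most $d$. Choose a maximal family among them whose members pairwise disagree with probability greater than $\nu/K^2$. For each member $\phi_\theta$, put in $\Pi$ a policy that maximizes $b_i(t)^T\theta$ in every round. By Lemma A.1.1 and $\nu\ge1/(2k)$,

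$$\log|\Pi|\le2d+d\log(4eK^2k)\le3d\iota.$$

By maximality, $\phi_\mu$ differs from some member $\phi_\theta$ on at most $\nu|I|$ triples. These involve at most $\nu|I|$ rounds. In every other round, $\theta$ and $\mu$ order the arms identically. □

#### A.1.4 Proof of Lemma 3.3

Condition on the error copies of all layers. This fixes the free rounds, the batches, the sets $S(t)$ and the variables $X_t$. It does not affect the errors or the random draws of the free rounds. Below, sums over $t$ run over free rounds of $I$, and $\mathbb E_t$ also conditions on everything before round $t$.

*One round.* We omit the argument $t$. The contexts of $S(t)$ span a space of dimension at most $D$, which is the range of $Q$. Lemma A.1.2 and $\nu\le1/2$ give

$$v_i\le D/\nu,\qquad \sum_ip(i)v_i\le2\sum_iq(i)v_i\le2D.\tag{4}$$

Fix $i\in S(t)$ and let $\chi=b_i^TQ^+b_a$, where $a$ is the pulled arm. Then $\mathbb E_t[\chi\,b_a^T\mu]=b_i^T\mu$ and $\mathbb E_t\chi^2=v_i$. By the Cauchy–Schwarz inequality, $\sigma\gamma|\chi|\le\sigma\gamma D/\nu=w_0/\sigma\le1$.

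For $\lambda=\pm\gamma$, A3 gives $\mathbb E_te^{\lambda\chi r_a}\le\mathbb E_te^y$, where $y=\lambda\chi b_a^T\mu+\gamma^2\chi^2R^2/2$. Here $|y|\le\sigma\gamma|\chi|\le1$, so $e^y\le1+y+y^2$. It follows that

$$\mathbb E_te^{\lambda\chi r_a}\le\exp(\lambda b_i^T\mu+2\sigma^2\gamma^2v_i).$$

Define $Z_t(\pi)=\gamma\big(\tilde r_{\pi[t]}(t)-\max_ib_i(t)^T\mu\big)$. The two choices of $\lambda$ yield

$$\mathbb E_te^{Z_t(\pi)}\le\exp\big(-\gamma\Delta_{\pi[t]}(t)+4\sigma^2\gamma^2v_{\pi[t]}(t)\big),\qquad \mathbb E_te^{-Z_t(\pi)}\le\exp\big(\gamma\Delta_{\pi[t]}(t)\big).\tag{5}$$

*One batch.* Let $\bar\Delta_i(t)=\min\{\Delta_i(t),4w_0\}$ and $G_t=\sum_ip_t(i)\bar\Delta_i(t)$. Let $W$ and $W'$ be the values of the running sum $\sum_\pi\exp(\sum_tZ_t(\pi))$ before and after a batch $\mathcal B$.

Given the history before $\mathcal B$, the distributions $q_t$ for $t\in\mathcal B$ are fixed, and the rounds of $\mathcal B$ are independent. By (5), the conditional mean of $W'/W$ is at most $\sum_\pi P(\pi)e^{-x_\pi+y_\pi}$, where

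$$x_\pi=\gamma\sum_{t\in\mathcal B}\bar\Delta_{\pi[t]}(t),\qquad y_\pi=4\sigma^2\gamma^2\sum_{t\in\mathcal B}v_{\pi[t]}(t).$$

Since $\sigma^2\gamma D/\nu=w_0$, both quantities lie in $[0,4\gamma w_0h]\subseteq[0,1]$. On this range $e^{-x+y}\le1-x/2+2y$. By (4) and $\sigma^2\gamma D=\varepsilon$, the conditional mean of $W'/W$ is at most

$$\exp\Big(\gamma\sum_{t\in\mathcal B}(16\varepsilon-G_t/2)\Big).\tag{6}$$

*The segment.* Let $W_{\rm end}$ be the final value of $W$. Each of the following variables has mean at most one:

$$U_1=\frac{W_{\rm end}}{|\Pi|}\exp\Big(\gamma\sum_t(G_t/2-16\varepsilon)\Big),\qquad U_2=\exp\Big(-\sum_t\big(Z_t(\pi^*)+\gamma\Delta_{\pi^*[t]}(t)\big)\Big),$$

$$U_3=\exp\Big(\gamma\sum_t\big(\bar\Delta_{a(t)}(t)-2G_t-8\varepsilon\big)\Big).$$

For $U_1$, iterate (6). For $U_2$, iterate the second inequality of (5). For $U_3$, use $\gamma\bar\Delta_i(t)\le1$, the inequality $e^x\le1+2x$ on $[0,1]$, and $\mathbb E_t\bar\Delta_{a(t)}(t)\le G_t+4\nu w_0=G_t+4\varepsilon$.

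Set $Y_I=\log\max\{1,U_1,U_2,U_3\}$. Markov's inequality gives $\mathbb P(Y_I>u)\le3e^{-u}$.

Write $X_I=\sum_{t\in I}X_t$. Lemmas 3.1 and 3.2 give

$$\sum_t\Delta_{\pi^*[t]}(t)\le4w_0\nu|I|+X_I=4\varepsilon|I|+X_I.$$

Combining this with $W_{\rm end}\ge\exp(\sum_tZ_t(\pi^*))$ and $\log(U_1U_2)\le2Y_I$, we get

$$\sum_tG_t\le\frac{4Y_I+2\log|\Pi|}{\gamma}+40\varepsilon|I|+2X_I.$$

Finally, $\Delta_{a(t)}(t)\le\bar\Delta_{a(t)}(t)+X_t$ by Lemma 3.1, and $\log U_3\le Y_I$. Therefore

$$\sum_t\Delta_{a(t)}(t)\le X_I+\frac{Y_I}\gamma+8\varepsilon|I|+2\sum_tG_t\le\frac{9Y_I+4\log|\Pi|}{\gamma}+88\varepsilon|I|+5X_I.$$

The lemma follows from $\log|\Pi|\le3d\iota$. □

#### A.1.5 Proof of Theorem 4.1

Fix an epoch $k$. If $\varepsilon>1/4$, its regret is at most $2n\le8n\varepsilon$. Suppose $\varepsilon\le1/4$.

If $m=k$, a free round costs at most $8\varepsilon+X_t$ by Lemma 3.1. If $m=sD<k$, apply Lemma 3.3 to the at most $s$ segments, and note that

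$$\frac{sd\iota}{\gamma}=\frac{\sigma^2dm\iota}{\varepsilon}=n\varepsilon.\tag{7}$$

Together with Lemma 3.1(c), this bounds the regret of the epoch by

$$Cn\varepsilon+6\sum_tX_t+\frac9\gamma\sum_IY_I,\tag{8}$$

where the last term is absent when $m=k$.

By Markov's inequality, $\sum_tX_t\le Cn\varepsilon$ except with probability $\delta_k$. When $m<k$, we have $s<k$, so all $Y_I$ are at most $\iota$ except with probability $3se^{-\iota}\le3\delta_k$. Outside these events, (7) shows that (8) is at most $Cn\varepsilon$. The mean of (8) is also at most $Cn\varepsilon$, because $\mathbb EY_I\le1+\log3\le\iota$.

The total failure probability over all epochs is at most $\sum_k4\delta_k<\delta$. Round $T$ lies in epoch $L$, gaps are nonnegative, and $m_k\iota_k$ increases with $k$. Hence, outside the failure events and for every $T$,

$$R(T)\le C\sum_{k\le L}n_k\varepsilon_k\le C\sigma\sqrt{d\,m_L\iota_L}\sum_{k\le L}2^{(k-1)/2}\le C\sigma\sqrt{dT\,m_L\iota_L}.$$

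The same calculation bounds $\mathbb ER(T)$. □

#### A.1.6 Proof of Lemma 4.2

A refresh of layer $j$ raises $\log\det B_j$ by more than $g_j/4$. Up to round $T$ we have $\log\det B_j\le d\log(1+T/d)$. Since $\sum_j4/g_j=12$, there are at most $12d\log(1+T/d)$ refreshes in all. There are $L$ epochs.

Segments and batches occur only in epochs with $sD<k$. Such an epoch has at most $s<k/D$ segments. Its number of full batches is at most $n/h\le8n\gamma w_0\le16kd\iota/D$, and a shorter batch ends with its segment. Summing over $k\le L$ completes the proof. □

#### A.1.7 Proof of Theorem 5.1

If $s>L$, replace $s$ by $L$. This gives the learner more information and leaves $m$ unchanged.

*Step 1: parameters.* Let $H_0=\max\{1,\lfloor(\log_2T)/36\rfloor\}$, so that $H_0\asymp L$ and $2H_0\le L$. Define the positive integers

$$N=2\min\Big\{\Big\lfloor\frac K2\Big\rfloor,\Big\lfloor\frac{d-1}4\Big\rfloor,H_0\Big\},\qquad \beta=\min\Big\{\Big\lceil\frac s4\Big\rceil,\Big\lfloor\frac{2H_0}N\Big\rfloor\Big\},\qquad A=\max\Big\{1,\Big\lfloor\frac{\log K}{3\log N}\Big\rfloor\Big\},$$

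$$p=\min\Big\{A,\Big\lfloor\frac{d-1}{2N}\Big\rfloor\Big\},\qquad \ell=\min\Big\{\Big\lfloor\frac Ap\Big\rfloor,\Big\lfloor\frac{2H_0}{\beta N}\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac{d-1}{2Np}\Big\rfloor,\qquad H=\frac{\beta N\ell}2\le H_0.$$

Then $N\asymp\min\{D,L\}$ and $cm\le\beta N\le m$.

If $\ell=\lfloor A/p\rfloor$, then $p\ell\ge A/2\gtrsim\log K/\log m$. Otherwise $p<A$, so both $p$ and $\ell$ equal the second entries of their minima, and $p\ell\gtrsim dL/m^2$. Also $p\ell\ge1$. Thus

$$pH\gtrsim m\kappa,\qquad \frac{d-1}4\le Npq\le\frac{d-1}2.\tag{9}$$

Set $T_0=\lfloor T/(2qH)\rfloor\ge T/(4qH)$ and $\theta=\sqrt{N/(160T_0)}$.

*Step 2: the instance.* There are $q$ groups of $p$ *tasks*, and each task has $N$ *items*. Play proceeds in $H$ *stages*, and each stage devotes $T_0$ rounds to each group.

The stages form $\beta$ consecutive *blocks* of $N\ell/2$ stages. Successive blocks are separated by $\lceil T/s\rceil$ rounds with zero contexts, and all contexts after the last block are zero. The schedule fits in the horizon, since $qHT_0\le T/2$ and $(\beta-1)\lceil T/s\rceil\le T/2$.

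Independently for each task and stage $j$, draw a *winner* $I_j$. It equals $0$ (no winner) with probability $1/2$, and each $a\in[N]$ with probability $1/(2N)$. Item $a$ of the task has value

$$u_a=\sum_{j\le H}4^{-j}\mathbf 1\{I_j=a\}\in[0,1/3].$$

The vector $\sqrt d\,\mu$ consists of a coordinate equal to $1$, the coordinates $u_a,u_a^2$ for every item of every task, and zeros. This fits in dimension $d$ by (9), and $\|\mu\|_2\le1$.

Let stage $j$ lie in the block that begins with stage $j_0+1$. In a round of this stage, an arm specifies a pair $(a,F)$ for each task of the current group, where $a\in[N]$, $F\subseteq\{j_0+1,\ldots,j-1\}$ and $|F|\le\ell-1$. The pair represents a guess $x$ for $u_a$, with scaled error $z$:

$$x=\sum_{i\le j_0}4^{-i}\mathbf 1\{I_i=a\}+\sum_{i\in F}4^{-i}+4^{-j},\qquad z=4^j(u_a-x).$$

The mean reward of the arm is $-\theta$ times the sum of $z^2$ over the $p$ tasks. Expanding $z^2=16^j(x^2-2xu_a+u_a^2)$ expresses this as $b^T\mu$, which defines the context $b$.

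The contexts of a block depend only on the winners of earlier blocks. Because of the separating rounds, no context visible by the end of stage $j$ depends on the winners of stage $j$. If $s=1$, there is one block, and the whole context sequence is deterministic.

*Step 3: validity.* There are at most $(eN)^{\ell-1}\le N^{3(\ell-1)}$ sets $F$, hence at most $N^{(3\ell-2)p}$ arms. If $A=1$, this number is $N\le K$. Otherwise it is at most $N^{3A}\le K$. We repeat arms to obtain exactly $K$.

Since $x\le1/3$, we have $\|b\|_2\le2\theta\,16^Hp\sqrt d$. Using $p\le d/4$, (9) and $T\ge d^4$,

$$\|b\|_2^2\le\frac{256^HH\,d^3}{80\,T}\le\frac{256^HH}{80\,T^{1/4}}\le1.$$

The last step uses $T^{1/4}\ge5$ if $H=1$, and $256^HH\le2^{9H}\le T^{1/4}$ otherwise.

*Step 4: regret of a task.* The regret of a round is $\theta$ times the sum, over the current tasks, of the *excess* $z^2-\min z^2$. The minimum is over the pairs available to that task.

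Fix a task and a stage $j$. If $a\ne I_j$, then the base-4 digits of $u_a$ and of any guess $x$ first differ at some position $i\le j$. All digits are $0$ or $1$, so $|u_a-x|\ge\frac23 4^{-i}$ and $|z|\ge2/3$.

Call $a$ *alive* if it won at most $\ell-1$ of the stages $j_0+1,\ldots,j-1$. There are fewer than $N\ell/2$ such stages, so at least $N/2+1$ items are alive. For an alive item, take $F$ to be the set of those stages that it won. This gives $|z|\le1$, and $|z|\le1/3$ if $a=I_j$. Two facts follow:

(i) We always have $\min z^2\le1$.

(ii) If the winner is alive, choosing any other item has excess at least $1/3$.

*Step 5: information.* Let $y_j$ be the expected average excess of the task over its $T_0$ rounds in stage $j$. The expectation includes the random winners.

Condition on all winners except this task's $I_j$. For $a\in\{0,\ldots,N\}$, let $\mathbb P_a$ be the law of the history through stage $j$ when $I_j=a$. Define

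$$\Lambda_j=\mathbb E\Big[\frac1N\sum_{a=1}^N\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\Big],$$

where the outer expectation is over the other winners.

Let $f_a$ be the fraction of the task's rounds in stage $j$ in which item $a$ is chosen, so that $\sum_af_a=1$. By (ii), Pinsker's inequality and Jensen's inequality,

$$y_j\ge\frac1{6N}\,\mathbb E\sum_{a\text{ alive}}\Big(1-\mathbb E_0f_a-\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_a)/2}\Big)\ge\frac1{12}-\frac16\sqrt{\Lambda_j/2}.\tag{10}$$

The visible contexts are the same under $\mathbb P_0$ and $\mathbb P_a$. The mean rewards differ only when this task's item $a$ is chosen. In stage $i\le j$, such a choice has its error $z$ shifted by $4^{i-j}$, which contributes

$$\tfrac12\theta^2\big(2z\,4^{i-j}+16^{i-j}\big)^2\le\theta^2\,16^{i-j}(4z^2+1)$$

to the chain rule for the divergence. Here $z$ is the error under $\mathbb P_0$.

Each round contributes for only one item. Since $I_j=0$ has probability $1/2$, we have $\mathbb E[\mathbb E_0z^2]\le2\mathbb Ez^2$. By (i), the average of $\mathbb Ez^2$ over stage $i$ is at most $1+y_i$. Therefore

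$$\Lambda_j\le\frac{9\theta^2T_0}{N}\sum_{i\le j}16^{i-j}(1+y_i).$$

Let $\bar y$ and $\bar\Lambda$ be the averages over $j\le H$. As $\theta^2T_0/N=1/160$, we get $\bar\Lambda\le(1+\bar y)/16$. If $\bar y\le1$, then $\bar\Lambda\le1/8$, and averaging (10) gives $\bar y\ge1/24$. So $\bar y\ge1/24$ in every case.

*Step 6: conclusion.* Sum over the $pq$ tasks. By (9), the regret averaged over the winners is at least

$$\frac{pqHT_0\theta}{24}\gtrsim\sqrt{T\cdot Npq\cdot pH}\gtrsim\sqrt{dT\,m\kappa}.$$

Some realization of the winners has at least this expected regret, and it defines an instance satisfying A1–A4. For $s=1$ the contexts do not depend on the winners, so revealing all of them in advance changes nothing in the argument. □
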